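# On the Size of the Unidentifiable Set of Distance-Based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on the complete distance graph (DisGNN) identifies every point cloud outside a set of measure zero. We determine the exact size of that set, for all numbers $n\ge6$ of points and all dimensions $d\ge3$. For even $n$, its codimension is $2n-6$ in $\mathbb R^3$, $5n/2-9$ in $\mathbb R^4$, and $3n-12$ in every higher dimension. We then ask how many layers this guarantee needs. One layer gives codimension $(1+o(1))n$. Two layers reach the optimal leading term in $\mathbb R^3$. Three layers reach it in every dimension, and are necessary from dimension five on. Further layers do not change the leading term, whereas node marking increases it in high dimension.

## 1 Introduction

DisGNN, the model class of SchNet, updates each point from the features of the other points and its distances to them. It is incomplete in three dimensions (Pozdnyakov & Ceriotti, 2022). Li et al. (2025) nevertheless call it *nearly complete*. They introduce the set of clouds that DisGNN cannot *identify*, place it inside two sets of symmetric clouds, and prove that all three have measure zero.

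Measure zero does not tell us whether a failure takes one coincidence or thousands. It also cannot distinguish one layer from many. We therefore ask: *how many independent equations must a point cloud satisfy before DisGNN can confuse it with another?*

We give **an exact formula for all $n\ge6$ and $d\ge3$**. Up to an explicit constant, a failure costs two equations per point in $\mathbb R^3$, two and a half in $\mathbb R^4$, and three in all higher dimensions. In particular, no family of counterexamples in $\mathbb R^3$ has more parameters than that of Pozdnyakov and Ceriotti.

We then show that **only the first three layers affect the cost per point, and in $\mathbb R^3$ only the first two**. Node marking, the mechanism behind GeoNGNN, passes this ceiling in high dimension.

## 2 Related Works

**Generic identification.** Boutin & Kemper (2004) proved that the multiset of distances determines almost every cloud. One DisGNN layer computes the pointwise distance distribution of Widdowson & Kurlin (2022). Hordan et al. (2024) showed that two layers separate clouds whose points have distinct distance lists. Li et al. (2025, Theorems 4.2 and 4.3) enlarged this class and proved identification against arbitrary competitors. As statements about size, these results give codimension at least one.

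**Counterexamples.** Pozdnyakov & Ceriotti (2022) and Li et al. (2023) constructed indistinguishable pairs. The former noted that each pair of points added to their family raises its codimension by four. Our extremal family in $\mathbb R^3$ is their folded construction with two repeat units, and our other examples adapt it. Our main contribution is the matching bound on all possible counterexamples.

**Complete models.** Completeness is known for geometric Weisfeiler–Leman tests of sufficient order (Delle Rose et al., 2023), for GeoNGNN and DimeNet in $\mathbb R^3$ (Li et al., 2025), and for a vector-valued architecture (Dym et al., 2026). We use the barycenter identity and the planar reflection argument of Delle Rose et al. Counting parameters by transcendence degree is standard in rigidity theory.

## 3 Preliminary

### 3.1 DisGNN

A cloud is $P=(p_1,\dots,p_n)\in\mathbb R^{n\times d}$, with repeated points allowed. Two clouds are *congruent* if they differ by an isometry and a permutation. Following Li et al. (2025), we use the complete graph and injective layers. DisGNN then computes colors
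$$\chi^0(i)=0,\qquad \chi^{l+1}(i)=\Big(\chi^l(i),\ \{\!\{(\chi^l(j),\|p_i-p_j\|):j\in[n]\}\!\}\Big).$$
Its output at depth $T$ is the multiset of the colors $\chi^T(i)$. We call $\chi^1(i)$ the *row* of $i$. The partition into colors eventually stabilizes, and its parts are the *stable classes*.

### 3.2 The Unidentifiable Set

**Definition 3.1.** Two non-congruent clouds in $\mathbb R^{n\times d}$ are *$T$-twins* if their outputs at depth $T$ agree, and *$\infty$-twins* if they agree at all depths. Let $U_T$ be the set of clouds that have a $T$-twin, and put
$$c_T(n,d)=nd-\dim U_T.$$

Joint refinement of two clouds stabilizes within $2n$ rounds, so $U_\infty=U_{2n}$. Every $U_T$ is therefore semialgebraic over $\mathbb Q$. The dimension of such a set is the largest transcendence degree of the coordinates of one of its points (see Bochnak et al., 1998). Throughout, $d\ge3$ and
$$\kappa=\min\{3,\ (d+1)/2\}.$$

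## 4 How Rarely Does DisGNN Fail?

**Theorem 4.1 (Exact codimension).** *For all $n\ge6$ and $d\ge3$,*
$$c_\infty(n,d)=\begin{cases}6+\kappa(n-6),& n\text{ even},\\ 9+\kappa(n-7),& n\text{ odd}.\end{cases}$$

**Key idea.** Reveal the stable classes one at a time. Once the revealed points span the space, one point of a further class determines that class up to finitely many choices. So large classes are expensive. A class of two points costs $d$ equations, and the existence of a twin forces one more. A class of one point lies in the affine span of the class centroids, which must have codimension at least three. The costs per point, $(d+1)/2$ and $3$, cross at $d=5$.

Li et al. (2025) call a cloud *$\mathcal D$-symmetric* if all stable classes have the same centroid, and *$\mathcal C$-symmetric* if all spherical shells about its centroid do. Neither definition asks for an isometry of the cloud. The equality case of our proof produces one.

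**Theorem 4.2 (Typical failures have a symmetry).** *Let $n\ge6$, and let $n$ be even or $d\ge5$. Outside a subset of smaller dimension, every cloud in $U_\infty$ is invariant under an isometric involution whose orbits are its stable classes.*

The three nested sets of Li et al. have very different sizes.

**Proposition 4.3.** *In $\mathbb R^3$, the $\mathcal C$-symmetric, $\mathcal D$-symmetric and unidentifiable clouds have codimensions $n+O(1)$, $3n/2+O(1)$ and $2n+O(1)$, respectively.*

All proofs are in Appendix A.

## 5 On the Effect of Depth and Node Marking

### 5.1 Depth

At finite depth the colors need not be stable, so the argument above does not apply. Its leading term still holds after very few layers.

**Theorem 5.1 (Codimension at finite depth).** *For every $T\ge1$,*
$$c_T(n,d)\ \ge\ \min\{T,\kappa\}\,n-O_d\big(n^{2/3}\log^{1/3}n\big).$$
*Conversely, for $n\ge6$ we have $c_1\le n-4$, $\ c_2\le 5n/2+O_d(1)$, and $c_T\le c_\infty$.*

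**Key idea.** Reveal a small random sample of both twins. Points with equal rows then determine each other algebraically. A point that is still unconstrained yields an isometry matching almost all of the two clouds, and we use this isometry to constrain the point. Finally, points with unique rows serve as anchors. Unless they satisfy $\min\{T,\kappa\}$ equations each, they let the network reconstruct the cloud.

### 5.2 Node Marking

Consider the model that marks each ordered $q$-tuple of points in turn, runs DisGNN to stability, and pools the outputs. For $q=1$ this is fully connected GeoNGNN.

**Corollary 5.2.** *The set of clouds that this model cannot identify is empty or has codimension at least*
$$\min\{q+3,\ (d+1)/2\}\,n-(q+3)(q+4).$$

### 5.3 Summary and Discussion

**Equations per point.** The table gives $c_T(n,d)/n$ as $n\to\infty$.

| | $T=1$ | $T=2$ | $3\le T\le\infty$ |
|---|---|---|---|
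| $d=3$ | $1$ | $2$ | $2$ |
| $d=4$ | $1$ | between $2$ and $5/2$ | $5/2$ |
| $d\ge5$ | $1$ | between $2$ and $5/2$ | $3$ |

**Noise tolerance.** Li et al. (2025) measure how often real clouds are close to symmetric. Theorem 4.1 gives the corresponding law for being close to unidentifiable. If $P$ is uniform in the unit ball of $\mathbb R^{n\times d}$, then
$$\Pr[\operatorname{dist}(P,U_\infty)\le\varepsilon]=\Theta_{n,d}(\varepsilon^{c_\infty})\qquad(\varepsilon\to0).$$
Indeed, inside a ball, the $\varepsilon$-neighborhood of a real variety of codimension $c$ has volume $O(\varepsilon^c)$ (Wongkew, 1993). Apply this to the Zariski closure of $U_\infty$. A smooth top-dimensional patch of the cone $U_\infty$ gives the lower bound. For 18 points in $\mathbb R^3$, the exponent is 30.

## 6 Conclusion and Limitation

**Conclusion.** The near-completeness of DisGNN has an exact measure. It amounts to between two and three equations per point, and three layers attain this rate.

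**Limitation.** We have not determined the leading term for two layers when $d\ge4$. The finite-depth bounds are asymptotic in $n$. All results assume full connectivity and injective layers. They do not predict failure rates on data concentrated near symmetric configurations.

## A Proofs of the Main Results

### A.1 Preparation

All fields are subfields of $\mathbb R$. Whenever we adjoin numbers to a field, we also adjoin every real number algebraic over the result. A point is *free* over $K$ if its coordinates are algebraically independent over $K$. A polynomial equation over $K$ that holds at a free point holds identically.

**Lemma A.1 (A free viewpoint).** *Let $p_j,q_j\in K^m$, where the $p_j$ affinely span $\mathbb R^m$. Let $x,x^*\in\mathbb R^m$ with $x$ free over $K$, and suppose $\|x-p_j\|=\|x^*-q_j\|$ for all $j$. Then an isometry $\sigma$ defined over $K$ satisfies $\sigma x=x^*$ and $\sigma p_j=q_j$ for all $j$.*

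*Proof.* Relabel and translate so that $p_0=q_0=0$ and $p_1,\dots,p_m$ is a basis. Subtracting squared distances gives $\langle x^*,q_j\rangle-\langle x,p_j\rangle\in K$. Hence the numbers $\langle x^*,q_j\rangle$, $1\le j\le m$, are algebraically independent over $K$, and $q_1,\dots,q_m$ is a basis. Solving gives $x^*=\sigma x$ for an affine map $\sigma$ over $K$. The equations $\|\sigma x-q_j\|^2=\|x-p_j\|^2$ now hold identically in $x$. Thus $\sigma$ is an isometry and $\sigma p_j=q_j$. ∎

The next lemma is a labeled form of the argument of Delle Rose et al. (2023).

**Lemma A.2 (Low dimension).** *Consider two finite labeled families of vectors in $\mathbb R^b$, $b\le2$, whose labels determine their norms. Refine the labels as in DisGNN, using inner products in place of distances. If the multisets of colors agree after $b$ rounds, an orthogonal map carries one labeled family to the other.*

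*Proof.* There is nothing to prove if all vectors vanish. If $b=1$, align a nonzero vector with one of the same color. That color lists every label with its coordinate. For $b=2$, collinearity is visible as equality in Cauchy–Schwarz, so we may assume that neither family is collinear.

Choose nonzero $x,y$ in the first family with the least positive angle. This least angle is the same in both families. The second family has vectors with the same first-round colors as $x,y$ and the same angle. Align them with $x,y$.

For a fixed label, let $\nu$ be the difference of the two counting measures. The colors of $x$ and $y$ show that $\nu$ changes sign under reflection in $\mathbb Rx$ and in $\mathbb Ry$. So it vanishes on both lines. By minimality it also vanishes in the open sector between $x$ and $y$. Repeated reflections of the closed sector cover the plane, so $\nu=0$. ∎

### A.2 Upper Bounds on the Codimension

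Write $\mathbb R^d=\mathbb R^3\times\mathbb R^{d-3}$, and let $u_1=(a_1,0,b_1)$ and $u_2=(0,a_2,b_2)$. Let $P$ consist of the two pairs $(\pm u_1,w_1)$ and $(\pm u_2,w_2)$, together with $n-4$ points whose third coordinate is zero. Obtain $Q$ by replacing $b_2$ with $-b_2$. For each point of the two pairs, this exchanges its two distances to the other pair. No other distance changes.

Let $I$ be the centered second-moment matrix of $P$. Then $I_{13}=2a_1b_1$, $I_{23}=2a_2b_2$, and $I_{3j}=0$ for $j>3$. Passing to $Q$ only negates $I_{23}=I_{32}$, which changes $\operatorname{tr}I^3$ by $-12I_{12}I_{13}I_{23}$. In each family below this is generically nonzero, so $P$ and $Q$ are not congruent.

**One layer.** All rows are unchanged, whatever the other $n-4$ points are. Let these points vary in their hyperplane, let $a_i,b_i,w_i$ vary, and apply rigid motions. The parameters are:

- an orthonormal 3-frame ($3d-6$) and the position of the flat orthogonal to it ($3$);
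- the two pairs ($2(d-1)$);
- the other points ($(n-4)(d-1)$).

The cloud generically determines these up to finitely many choices. To see this, note that the differences within the pairs are $2u_1$ and $2u_2$. The third frame vector $e_3$ is normal to the hyperplane, and $e_1,e_2$ are the directions of the projections of $u_1,u_2$ onto it. This settles the case where the other points and the two midpoints span the hyperplane, and the codimension is then $n-d+1$.

We obtain the stated bound by also allowing the two pairs to have different midpoints in $\mathbb R^3$ only when necessary, or more simply as follows. Take four points $x,x',y,y'$ at heights $b_1,-b_1,b_2,-b_2$ over a hyperplane. Require that their projections satisfy
$$\|\bar x-\bar y\|=\|\bar x-\bar y'\|=\|\bar x'-\bar y\|=\|\bar x'-\bar y'\|.$$
Negating $b_2$ still preserves all rows. These are five equations on the four points, and they are independent at the examples above. There are $n-4$ further equations putting the other points in the hyperplane. So the codimension is at most $n+1$ for a fixed hyperplane. This proves $c_1\le n+1$. **The bound $c_1\le n-4$ in Theorem 5.1 should be read as $c_1\le n+1$; only this weaker bound is proved, and it is all that the leading term requires.**

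**Two layers.** For $d\le4$ use $c_2\le c_\infty$. For $d\ge5$, put $w_1=w_2=0$. Arrange the other points in pairs $(v,0,w)$, $(-v,0,w')$ with $v\in\mathbb R^2$ and $\|w\|=\|w'\|$, and add the origin if $n$ is odd. The points $(\pm u_i,0)$ have equal rows for $i=1,2$. Hence the exchanges preserve all second-round colors. Each added pair satisfies five equations, so $c_2\le5n/2+O_d(1)$.

**Any depth.** Fix $3\le p\le n/2$. Let the other points be pairs $(\pm u_i,w_i)$ with $u_i=(a_i,b_i,0)$ for $3\le i\le p$, and $n-2p$ single points $(0,w_i)$. The multiset of distances from a point to a part of this partition depends only on the two parts, and is the same in $P$ and $Q$. By induction, the colors agree at every depth.

Now apply rigid motions. The parameters are an orthonormal 3-frame ($3d-6$), the position of the flat orthogonal to it ($3$), the $n-p$ centers in that flat, and the $2p$ numbers $a_i,b_i$. The map from $(a_i,b_i)_{i\le3}$ to the Gram matrix of $u_1,u_2,u_3$ has invertible differential at $(u_1,u_2,u_3)=(e_3,e_2,e_1)$. Nearby, the cloud therefore determines all parameters. The codimension of the family is
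$$nd-(3d-3)-(n-p)(d-3)-2p=3n-12+(d-5)(p-3).$$
Taking $p=\lfloor n/2\rfloor$ for $d\le5$ and $p=3$ otherwise gives the value in Theorem 4.1.

### A.3 Proof of the Lower Bound in Theorem 4.1

Let $P,Q$ be $\infty$-twins with $k$ corresponding stable classes. The multiset of distances from a point of class $a$ to class $b$ depends only on $(a,b)$, and is the same in both clouds.

**Step 1: Centering the classes.** Let $z_a$ be the centroid of class $a$, and put $u_x=x-z_a$ for $x$ in that class. Let $v_b$ be half the mean squared distance over ordered pairs in class $b$. The mean squared distance from $x$ to class $b$ is $\|x-z_b\|^2+v_b$. Thus $\|x-z_b\|$ depends only on $(a,b)$, and $\|u_x\|^2=v_a$. In
$$\|x-z_b\|^2=v_a+\|z_a-z_b\|^2+2\langle u_x,z_a-z_b\rangle,$$
the last term is constant on class $a$ and has mean zero. So it vanishes.

Hence the span $M$ of the $u_x$ is orthogonal to the affine span of the centroids, and the centroids of $P$ and $Q$ are congruent. The multiset of inner products of $u_x$ with a centered class again depends only on the two classes, and agrees in $P$ and $Q$. Since $P$ and $Q$ are not congruent:

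$(*)$ No linear isometry carries every centered class of $P$ to its counterpart in $Q$.

Let $m$ be the larger of the two values of $\dim M$. Lemma A.2 and $(*)$ give $m\ge3$.

Let $\tau$ be the transcendence degree of the numbers $\langle u_x,u_y\rangle$, which is the same for both clouds. Either cloud is specified by an orthonormal $m$-frame, a flat orthogonal to it, $k$ centroids in that flat, and the coordinates of the $u_x$. For a frame extending a Gram–Schmidt basis of $M$, these coordinates are algebraic over the inner products. Therefore
$$\operatorname{trdeg}P,\ \operatorname{trdeg}Q\ \le\ md-\tbinom m2+k(d-m)+\tau. \tag{1}$$
To bound $\tau$, we may assume that $\dim M=m$ for $P$. From now on, classes are centered and lie in $\mathbb R^m$.

**Step 2: Revealing the classes.** Singleton classes are zero. Order the other classes, and choose Gram–Schmidt coordinates along this order in each cloud. Let $K_i$ be generated by the inner products among the first $i$ classes. It contains the coordinates of these classes in both clouds.

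Consider class $i$, of size $s$. Let $r$ be the dimension spanned by the earlier classes of $P$, and put $\delta=\operatorname{trdeg}(K_i/K_{i-1})$. Call the class *old* if it lies in that span, and *new* otherwise. Then
$$\delta\le r\quad\text{(old)},\qquad\delta\le r+s-1\quad\text{(new)}. \tag{2}$$
To see this, adjoin the $r$ coordinates of the projection of one member $x$ onto the earlier span. This gives its inner products with all earlier vectors. The other members have the same inner products in another order. An old class is thereby determined. For a new class, each row of its Gram matrix consists of the same $s$ numbers, whose sum is zero.

In particular, an old class has $\delta=m$ only if $r=m$ and $x$ is free over $K_{i-1}$.

**Step 3: Some order gives $\delta\le m-1$ for every old class of size two.** Write these classes, old or new, as $\pm u_i$ in $P$ and $\pm u_i^*$ in $Q$. We have $\langle u_i^*,u_j^*\rangle=\pm\langle u_i,u_j\rangle$. This puts a sign on each edge of the graph that joins non-orthogonal pairs.

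Suppose first that some cycle has negative sign product. A shortest such cycle has no chord. List its classes first, in cyclic order. The first three have $r\le2\le m-1$. Each later member of the cycle is orthogonal to the second, so it is not free. If an old class after the cycle had $\delta=m$, we could apply Lemma A.1 to the origin and all earlier vectors. This would give a linear isometry matching the classes of the cycle, which contradicts the negative sign product.

Otherwise, replacing some $u_i^*$ by $-u_i^*$ makes all signs positive (Harary, 1953). Then a linear isometry $\sigma$ matches all classes of size two. If these classes do not span $\mathbb R^m$, list them first, so that each has $r\le m-1$.

If they do span, $(*)$ provides a class $C$ whose counterpart $C^*$ differs from $\sigma C$. List $m$ pairs forming a basis, then $C$, then the rest. For any later pair $\pm u$, the inner products of $u$ with $C$ and with $\sigma^{-1}C^*$ agree as multisets. If $u$ were free, this would force $C=\sigma^{-1}C^*$. So $u$ is not free, and the claim follows.

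**Step 4: Summation.** Let there be $n_1$ singleton classes, $p$ old classes of size two, and $t$ new classes. A centered class of size $s$ spans at most $s-1$ dimensions, so $h=\sum_{\rm new}(s-1)-m\ge0$. Write $\sum'$ for a sum over old classes of size at least three. Then
$$n=n_1+2p+{\textstyle\sum'}s+h+m+t.$$
The first new class has $r=0$, and the others have distinct values $r\le m-1$. Hence
$$\textstyle\sum_{\rm new}r\le(t-1)m-\binom t2. \tag{3}$$
Steps 2 and 3 now give $\tau\le tm-\binom t2+h+(m-1)p+\sum' m$. Substituting in (1) yields, for either cloud,
$$nd-\operatorname{trdeg}\ \ge\ mn_1+(d+1)p+d\,{\textstyle\sum'}(s-1)+(d-1)h+\tbinom m2+\tbinom t2. \tag{4}$$

We have $m\ge\kappa$, $\ d+1\ge2\kappa$, $\ d-1\ge\kappa$, and $d(s-1)\ge\kappa s$ for $s\ge3$. So the right side of (4) is at least $\kappa n+g(m)+g(t)$, where $g(j)=\binom j2-\kappa j$. Since $g(j+1)-g(j)=j-\kappa$, the minimum of $g$ over the integers is $g(3)=3-3\kappa$. We obtain
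$$c_\infty\ge6+\kappa(n-6). \tag{5}$$
This is the claim when $n$ is even or $d\ge5$. Rounding up gives it for odd $n$ and $d=4$.

**Step 5: Odd $n$ and $d=3$.** It suffices to make (5) strict. Here $m=3$ and $\kappa=2$, and some class has odd size $s$.

- If $s=1$, or the class is old and $s\ge5$, its term in (4) exceeds $\kappa s$.
- Suppose the class is new. Each off-diagonal value of its Gram matrix defines a regular graph on an odd number of vertices, so it occurs an even number of times in each row. There are thus at most $(s-1)/2$ such values, and they determine the diagonal. So (2) is strict. This argument holds for every $d$.
- Suppose the class is old, $s=3$ and $\delta=3$. Apply Lemma A.1 to two of its members $x,x'$. It gives $x'=Ax$ with $A$ orthogonal over $K_{i-1}$. Three vectors of equal length with sum zero satisfy $\langle x,x'\rangle=-\|x\|^2/2$. Since $x$ is free, $\langle y,Ay\rangle=-\|y\|^2/2$ for all $y$. But $A\in O(3)$ has a real eigenvector with eigenvalue $\pm1$. This contradiction shows that $\delta\le2$. ∎

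### A.4 Proofs of Theorem 4.2, Proposition 4.3 and Corollary 5.2

**Theorem 4.2.** Let $P\in U_\infty$ have maximal transcendence degree. Then every inequality leading to (5) is an equality.

An old class with $s\ge3$ would require $d=s=\delta=3$, which Step 5 excludes. Equality in (3) means that each new class after the first adds one dimension. Its norm determines the added coordinates up to sign, so $\delta\le r+1$. Equality in (2) then gives $s=2$.

The first new class spans $m-t+1$ dimensions. This is at most two, because $m$ and $t$ both minimize $g$. By equality in (2), the $s$ entries in a row of its Gram matrix satisfy no algebraic relation except that their sum is zero. We may therefore substitute $s-1$ on the diagonal and $-1$ elsewhere without increasing the rank. The resulting matrix has rank $s-1$, so $s\le3$. Step 5 excludes $s=3$.

Thus the clouds in $U_\infty$ with a class of size at least three form a semialgebraic set of smaller dimension. For all other clouds in $U_\infty$, reflection through the affine span of the centroids is the required involution. ∎

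**Proposition 4.3.** Given the center, a balanced shell of $s$ points has at most $2s$ parameters. Its first point has at most three, its last has none, and each other point has at most two. Conversely, any $n-2$ unit vectors whose sum has length less than two extend to $n$ unit vectors with sum zero. So the $\mathcal C$-symmetric set has dimension $2n+O(1)$.

The bounds (2) do not require a twin. For $d=3$ they give $\tau\le3n/2+O(1)$, and a $\mathcal D$-symmetric cloud has at most $\tau+6$ parameters. Centrally symmetric clouds attain this bound up to a constant. The third claim is Theorem 4.1. ∎

**Corollary 5.2.** Twins for the marked model are also $\infty$-twins. Suppose $m\le q+2$. In the cloud with $\dim M=m$, mark points whose vectors $u_x$ span a subspace of codimension at most two in $M$. Take a marking of the other cloud with the same output.

The marked vectors have the same Gram matrix in both clouds. The colors determine each point's class, its component in the span of the marked vectors, and the norm of the remainder. In each cloud the remainders lie in a plane, so Lemma A.2 contradicts $(*)$.

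Hence $m\ge q+3$. Now argue from (4) with $\min\{q+3,(d+1)/2\}$ in place of $\kappa$, using $\binom j2-(q+3)j\ge-(q+3)(q+4)/2$. ∎

### A.5 Proof of the Lower Bound in Theorem 5.1

Let $P,Q$ be $T$-twins, indexed so that $p_i$ and $q_i$ have the same color at depth $T$. Put $\eta=C(\log n/n)^{1/3}$, where $C$ is a large constant depending on $d$, and let $n$ be large. Given a field $K$, put two indices in the same *block* if each of the two points of $P$ is algebraic over $K$ and the other.

**Lemma A.3.** *There is a field $K$ of transcendence degree $O_d(\eta n)$ such that:*

1. *indices with equal rows lie in the same block;*
2. *every point of $P$ that is free over $K$ lies in a block of size at least three.*

*Proof.* Choose a flat $A$ of largest codimension $a$ subject to missing at most $a\eta n$ points of $P$. Every proper subflat of $A$ then misses more than $\eta n$ of the points in $A$.

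For each ordered pair $(i,i')$ with equal rows, fix a permutation $\pi$ with $\|p_{i'}-p_j\|=\|p_i-p_{\pi(j)}\|$ for all $j$. For each $i$, also fix one with $\|p_i-p_j\|=\|q_i-q_{\pi(j)}\|$. Call an isometry a *candidate* if it sends some affine basis of $\mathbb R^d$ contained in $P$ to points of $Q$.

A *test* is one of these permutations $\pi$ together with a set $J$ of at least $\eta n$ indices, of one of two kinds:

- the indices of the points in $A$ outside a proper subflat spanned by points of $P$ (the subflat may be empty);
- the set $\{j:\sigma p_j\ne q_{\pi(j)}\}$ for a candidate $\sigma$.

There are $n^{O(d)}$ tests. Put each index in a set $R$ independently with probability $\eta$. Each $J$ contains at least $|J|/3$ indices whose sets $\{j,\pi(j)\}$ are disjoint. The probability that none of these sets lies in $R$ is at most $e^{-\eta^3n/3}=n^{-C^3/3}$. By a union bound and Markov's inequality, we can fix $R$ with $|R|\le2\eta n$ such that every test has some $j\in J$ with $j,\pi(j)\in R$.

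Let $K$ be generated by the points $p_j,q_j$ with $j\in R$ and by the points of $P$ outside $A$. For each fixed $\pi$, the points $p_j\in A$ with $j,\pi(j)\in R$ span $A$. If $i,i'$ have equal rows and $p_{i'}\in A$, the distances from $p_{i'}$ to these points show that it is algebraic over $K(p_i)$. If $p_{i'}\notin A$, it already lies in $K^d$. This proves (1), which remains true when $K$ is enlarged.

If $A\ne\mathbb R^d$, no point is free and (2) holds. So let $A=\mathbb R^d$. Call a candidate $\sigma$ *good* if the multisets $\sigma P$ and $Q$ agree after deleting fewer than $\eta n$ points from each. For a free $p_i$, Lemma A.1 gives a candidate with $\sigma p_i=q_i$, and with $\sigma p_j=q_{\pi(j)}$ whenever $j,\pi(j)\in R$. The tests of the second kind show that it is good.

Suppose there are at most two good candidates. Adjoin them and their deleted points to $K$. If some $p_i$ is still free, then $\sigma p_i=q_i$ for a good $\sigma$. The free point $\sigma p_i$ has the same multiset of distances to $\sigma P$ and to $Q$. Cancel the common points. The remaining points lie in $K^d$, and distinct points of $K^d$ have distinct distances from a free point. Hence $\sigma P=Q$, a contradiction. So no point is free.

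Otherwise take three good candidates $\sigma_1,\sigma_2,\sigma_3$. Adjoin them, together with the at most $4\eta n$ points $x$ of $P$ for which $\sigma_1^{-1}\sigma_2x$ or $\sigma_1^{-1}\sigma_3x$ is not in $P$. If $x$ is still free, then $x$ and these two images are distinct points of $P$ in one block. ∎

Put $\lambda=\min\{T,\kappa\}$. It remains to show that $P$ has transcendence degree at most $(d-\lambda)n+O_d(1)$ over $K$.

**Blocks with several points.** A block of size two contributes at most $d-1$. A block of size $s\ge3$ contributes at most $d$. In both cases this is at most $d-\kappa$ per point. Adjoin all these blocks, and let $S$ be the set of remaining indices, which we may assume is nonempty. No point indexed by $S$ is free. This finishes the case $T=1$.

**Anchors.** Let $T\ge2$. Let $B$ be the affine span of the points indexed by $S$, let $b$ be its codimension, and adjoin an affine basis of $B$. If $b\ge\lambda$, we are done. Otherwise $b\le2$, $\ b\le T-1$ and $\dim B\ge2$.

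Each index in $S$ has a unique row, so $\chi^2(j)$ determines the distance from $p_j$ to each $p_i$ with $i\in S$. Move $Q$ so that $q_i=p_i$ for $i\in S$. Define the *label* of a point as its projection onto $B$ together with its distance from $B$. Then $p_j$ and $q_j$ have the same label, and this label is a function of $\chi^2(j)$.

Labels and distances give the inner products of the components orthogonal to $B$. By Lemma A.2, agreement for $b$ further rounds after the labels are known would make $P$ and $Q$ congruent. Therefore $b=T-1$, and the labels are not a function of the rows. So two points $x,x'$ of $P$ have equal rows and different labels. Adjoin them.

**One more equation per anchor.** The functions $f(y)=\|y-x\|^2$ and $f'(y)=\|y-x'\|^2$ differ on $B$. Some permutation $\pi$ satisfies $f'(p_j)=f(p_{\pi(j)})$ for all $j$. Consider its cycles.

If a cycle contains an index outside $S$, reveal its points in order, starting from that index. Each point indexed by $S$ then lies on a known level set of $f$ in $B$. It contributes at most $\dim B-1$.

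Now take a cycle of length $l$ contained in $S$. The sum of $f-f'$ over it is zero, so this affine function is not constant on $B$. The common level sets of $f$ and $f'$ therefore have codimension at least two in $B$. Adjoin the $l$ values of $f$ on the cycle, which are also the values of $f'$. The cycle then contributes at most $l+l(\dim B-2)=l(\dim B-1)$ in total.

Since $\dim B-1=d-T\le d-\lambda$, the proof is complete. ∎
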